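# Failure-Gated On-policy Distillation Reaches the Teacher's Pass@m under Value Realizability

Claude

*Autonomous unpublished manuscript*

## Abstract

On-policy distillation (OPD) is combined with verifiable rewards in the hope of obtaining dense supervision without being capped by the teacher. However, gates on the teacher–student log-ratio, such as OPDVR, give no update once the student equals the teacher. We propose **Failure-gated Contrastive Distillation (FCD)**. When the verifier rejects a response, FCD samples one teacher token at each of its prefixes, raises these tokens, and lowers the student's own. The teacher never generates a response.

We analyze FCD for a deterministic binary verifier and responses of length $H$. We assume that the student can represent the teacher's value function, but not necessarily its policy. If a finite class $\mathcal F$ contains this function, a multiplicative form of FCD trained on $n$ i.i.d. prompts has expected pass@1, averaged over iterates, at least

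$$\text{pass@}m(\text{teacher})-\frac{48\,mH\log|\mathcal F|}{n}\qquad\text{for all } m .$$

For $m\ge4$ and large $n$, this gap is worst-case optimal up to a factor $O(H\log m)$. For log-linear students, if the teacher succeeds with probability at least $\delta>0$ on every prompt, the gradient form of FCD fails only $O(\log n)$ times in expectation, at any constant step size. Without the gate, its average accuracy on i.i.d. prompts converges to exactly the teacher's. Given teacher probabilities and finite-dimensional features, a cutting-plane form has a failure count logarithmic in $1/\delta$.

## 1 Introduction

Reinforcement learning with verifiable rewards (RLVR) trains a model on the correctness of its own responses (Shao et al., 2024). It receives little signal while those responses are almost all wrong. On-policy distillation (OPD) supplies a signal at every token (Agarwal et al., 2024), but its target is the teacher, errors included.

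OPDVR (Lin et al., 2026) joins the two by discarding every token reward whose sign disagrees with the verifier. Its analysis shows that one population update does not reduce accuracy, provided the teacher is an exponential tilt of the current student by the student's own values. Its example of a student that beats the teacher is one that starts ahead and stays in place. This leaves open the question behind the method. *Can a verifier gate make a student learn to outperform its teacher, by how much, and from how many rollouts?*

In this work, we answer this question under value realizability. Let $V(q)$ be the probability that the teacher solves prompt $q$. Take any rejected response, and at each prefix compare the teacher's next token with the token that was written, scoring both by the teacher's chance of finishing correctly. These differences sum in expectation to exactly $V(q)$. Thus **along a failed response, the teacher's tokens are an improvement in total, even if the student is far more accurate than the teacher.**

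Motivated by this identity, we propose **Failure-gated Contrastive Distillation (FCD)**, which moves toward those tokens after failures and does nothing after successes. Our main result concerns a finite class $\mathcal F$ of $[0,1]$-valued functions that contains the teacher's value function. For any adaptively chosen prompts, and however long training runs,

$$\mathbb E\sum_{k}\mathbf 1\{\text{the student fails in round }k\}\,V(q_k)\le 48H\log|\mathcal F| .$$

The pass@$m$ guarantee follows directly. We also prove a guarantee for stochastic gradient descent on log-linear students, extend both results to misspecified classes, and give lower bounds. Table 1 summarizes the upper bounds.

**Table 1.** Expected failures in $n$ rounds when $V(q)\ge\delta$ on every prompt. The constant $C_n$, defined in Section 5.1, is $4H^2$ plus a term that is logarithmic in $n$.

| Form of FCD | Teacher feedback per prefix | Assumption on $V$ | Failures, at most |
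|---|---|---|---|
| Multiplicative | one token | in $\mathcal F$ | $48H\log\lvert\mathcal F\rvert/\delta$ |
| Multiplicative | one token | in the convex hull of $\mathcal F$ | $32H^2\log\lvert\mathcal F\rvert/\delta$ |
| Gradient | one token | linear, with weights $w$ | $\max\{1,\lVert w\rVert^2C_n/\delta^2\}$ |
| Cutting-plane | probabilities | linear, with $w\in\mathbb R^d$ | $2.2\,d\log(1+2H\lVert w\rVert/\delta)$ |

## 2 Related Work

**Combining OPD with RLVR.** Existing methods gate the log-ratio by response or by token (Akhondzadeh et al., 2026; Xu et al., 2026; Lin et al., 2026), or route failed responses to a distillation loss (Li et al., 2026). Zhu et al. (2025) study penalizing failures without a teacher. The closest update to ours is AOPD (Sabbaghi et al., 2026), which also contrasts the student's token with the teacher's distribution. It importance-weights the student's token, uses both outcomes, and has an improvement guarantee for an exact proximal step. Our proofs use the unweighted contrast and bound the whole training run.

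**Value-based imitation learning.** The closest theory is that of Viano et al. (2026), which builds on the on-Q moment matching of Swamy et al. (2021). They show that expert queries on the learner's states suffice to *match* the expert when only its value function is realizable. Their setting has general transitions and no observed rewards. We add one verifier bit and use the determinism of text generation, which raises the attainable target from pass@1 to pass@$m$. Joshi et al. (2025) learn from correct demonstrations by multiplicative weights on a reward class. That approach needs complete demonstrations and optimization over whole responses.

**Learning beyond a teacher or base model.** Earlier methods for improving on a reference policy roll it out to estimate costs (Ross and Bagnell, 2014; Chang et al., 2015). Sriraman et al. (2026) recover a clean expert under an explicit corruption model. Mousavi-Hosseini and Erdogdu (2026) and Bai et al. (2026) prove finite-sample guarantees for policy gradients in linear models, in terms of how well the sampling or initial policy covers correct responses. In our setting the covering policy is never rolled out and need not belong to the student's class. To our knowledge, no earlier result reaches the teacher's pass@$m$ in this setting.

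**Techniques.** Our identity is a pathwise form of the performance difference lemma (Kakade and Langford, 2002), and a similar telescoping argument is used for rotor walks (Holroyd and Propp, 2010). He et al. (2025) exploit the related fact that greedy decoding on a uniform policy's values is optimal in deterministic trees with binary rewards. Our gradient analysis follows the perceptron (Novikoff, 1962; Collins, 2002; Shivaswamy and Joachims, 2012), and its ungated case resembles herding (Welling, 2009). The multiplicative update is Prod (Cesa-Bianchi et al., 2007), and the cutting-plane argument is classical (Maass and Turán, 1994). Our additions are the reduction provided by the failure gate and a position weighting that makes the teacher's sampling noise self-bounding.

## 3 Preliminaries

### 3.1 Verifiable Rewards

The prompt set and the vocabulary $\mathcal V$ are finite. A response has $H$ tokens $a_1,\dots,a_H$, with padding if necessary. Its prefixes are $s_1=q$ and $s_{t+1}=s_ta_t$, and we write $\tau=(s_1,\dots,s_{H+1})$. A deterministic verifier returns $Y=Y(s_{H+1})\in\{0,1\}$. Logarithms are natural, and $[x]_+=\max\{x,0\}$.

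The teacher $\pi_T$ is an arbitrary policy. For a function $u$ on prefixes, define

$$\mathsf Tu(s)=\mathbb E_{b\sim\pi_T(\cdot\mid s)}\,u(sb).$$

The **teacher's value** $V(s)$ is the probability of acceptance when the teacher completes $s$. Hence $V=\mathsf TV$ on incomplete prefixes and $V=Y$ on complete responses.

### 3.2 On-policy Distillation

Round $k=1,2,\dots$ has three steps.

1. A prompt $q_k$ arrives. It may depend on all earlier rounds.
2. The student writes one response $\tau_k$ without the teacher and receives the verdict $Y_k$.
3. The learner may request independent tokens $b_t\sim\pi_T(\cdot\mid s_t)$ at the prefixes $s_1,\dots,s_H$ of $\tau_k$.

For a Transformer teacher, step 3 takes one forward pass, as in ordinary OPD. The tokens $b_t$ are never continued or verified, and the learner never observes $V$.

For i.i.d. prompts, let $J_n=\frac1n\sum_{k\le n}\mathbb EY_k$. This is the expected test accuracy of the student from a uniformly random round. The teacher's pass@$m$ is $\mathbb E_q\,p_m(q)$, where $p_m=1-(1-V)^m\le\min\{1,mV\}$. Since $p_m(q)-Y\le m(1-Y)V(q)$ for either value of $Y$,

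$$\text{pass@}m-J_n\le\frac mn\,\mathbb E\sum_{k\le n}(1-Y_k)V(q_k).\tag{1}$$

## 4 Method

### 4.1 Revisiting OPDVR at the Teacher

Let $z=\log(\pi_T(a\mid s)/\pi_\theta(a\mid s))$. OPDVR gives token $a$ the reward $Y[z]_+-(1-Y)[-z]_+$. This reward never has the opposite sign to $z$, so the verifier can silence the teacher but cannot overrule it. In particular, at $\pi_\theta=\pi_T$ every reward is zero, however often the teacher fails. The same holds for sampled-token OPD and for any rule that masks or rescales $z$.

### 4.2 FCD: Contrasting Tokens after a Failure

FCD takes a gradient step on

$$\mathcal L_{\mathrm{FCD}}(\theta)=-(1-Y)\sum_{t=1}^H\big[\log\pi_\theta(b_t\mid s_t)-\log\pi_\theta(a_t\mid s_t)\big],$$

holding the sampled tokens fixed. The loss has no mixing coefficient, and it has three useful properties:

- As in OPDVR, the student's tokens are never penalized on a correct response or rewarded on an incorrect one.
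- Positions with $b_t=a_t$ cancel, and correct responses require no teacher call.
- At $\pi_\theta=\pi_T$, the teacher term has zero expected gradient. The remaining term is the REINFORCE gradient of accuracy, so training need not stop there.

### 4.3 Interpreting the Gate as a Perceptron Condition

Our results apply to $V$ and to a wider family of functions.

**Definition 4.1 (Progress function).** A real function $u$ on prefixes is a *progress function* if $\mathsf Tu\ge u$ on incomplete prefixes and $u\le0$ on rejected responses. For arbitrary $u$, the *defect* along a rejected response is

$$\operatorname{def}_u(\tau)=[u(s_{H+1})]_++\sum_{t=1}^H[u(s_t)-\mathsf Tu(s_t)]_+ .$$

The teacher's value is a progress function, and every progress function has zero defect.

**Lemma 4.2 (Failure identity).** *Fix any $u$ and any response. Write $u_t=u(s_t)$ and $\Delta_t=\mathsf Tu(s_t)-u_t$. For any numbers $c_1,\dots,c_H$, with $c_0=0$,*

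$$\sum_{t=1}^Hc_t\,[\mathsf Tu(s_t)-u_{t+1}]=\sum_{t=1}^H(c_t-c_{t-1})u_t+\sum_{t=1}^Hc_t\Delta_t-c_Hu_{H+1}.\tag{2}$$

*When $c_1=\dots=c_H=1$, this sum equals $V(q)-Y$ for $u=V$. For general $u$ and a rejected response, it is at least $u(q)-\operatorname{def}_u(\tau)$.*

*Proof.* Substitute $\mathsf Tu(s_t)-u_{t+1}=\Delta_t+u_t-u_{t+1}$ and sum by parts. With unit weights, the right side is $u(q)+\sum_t\Delta_t-u_{H+1}$, which gives both special cases. $\square$

After a failure, $V$ therefore prefers the teacher's tokens by an expected total margin $V(q)$. A greedy student's own scores prefer the tokens it chose. Each failure thus separates the current scores from $V$ in expectation, much as a mistake does for a perceptron.

### 4.4 Multiplicative FCD

Let $\mathcal F$ be a finite class of functions from prefixes to $[0,1]$, with initial weights $\mu_1(f)=1$. In round $k$, the student decodes token by token:

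$$a_t\in\arg\max_{a\in\mathcal V}\sum_{f\in\mathcal F}\mu_k(f)\,f(s_ta).$$

After a success, the weights are unchanged. After a failure,

$$\mu_{k+1}(f)=\mu_k(f)\big(1+\eta G_k(f)\big),\qquad G_k(f)=\sum_{t=1}^Hc_t\,[f(s_tb_t)-f(s_ta_t)],\qquad c_t=\frac{H+t}{2H}.$$

A round takes $O(H|\mathcal V||\mathcal F|)$ function evaluations.

The increasing weights $c_t$ are the source of the fast rate. The teacher's tokens can be noisy only at prefixes where $V(s_t)$ is large. By (2), increasing weights make those same prefixes contribute to the mean of $G_k(V)$, so the mean controls the variance.

## 5 Theoretical Analysis

Prompts may be chosen adaptively unless stated otherwise. Proofs are in Appendix A.

### 5.1 Main Results

**Theorem 5.1 (Multiplicative FCD).**

*(i) Let $\eta=1/(12H)$, and fix any $u\in\mathcal F$ and $\alpha\in(0,1)$. With probability at least $1-\alpha$, for all $n$,*

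$$\sum_{k\le n}(1-Y_k)\big(u(q_k)-5\operatorname{def}_u(\tau_k)\big)\le48H\log\frac{|\mathcal F|}{\alpha}.$$

*For each $n$, the expectation of the left side is at most $48H\log|\mathcal F|$. In particular, if $V\in\mathcal F$ and prompts are i.i.d., then for all $m,n\ge1$,*

$$J_n\ge\text{pass@}m-\frac{48\,mH\log|\mathcal F|}{n}.$$

*(ii) Let $\eta=1/(8H^2)$, and let $u$ be a progress function in the convex hull of $\mathcal F$. Then for all $n$,*

$$\mathbb E\sum_{k\le n}(1-Y_k)\,u(q_k)\le32H^2\log|\mathcal F| .$$

The algorithm does not depend on $m$ or $n$. Prompts that the teacher cannot solve do not weaken the bound on other prompts.

Part (i) also covers approximation. If some $u\in\mathcal F$ is uniformly within $\varepsilon$ of $V$, its defect is at most $(2H+1)\varepsilon$. The pass@$m$ bound then loses an additional $m(10H+6)\varepsilon$.

We next analyze the gradient form. Fix an initial policy $\pi_0$ with full support and features satisfying $\|\phi(s,a)\|\le1$. Let

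$$\pi_\theta(a\mid s)\propto\pi_0(a\mid s)\,e^{\langle\theta,\phi(s,a)\rangle}.$$

The student samples from $\pi_{\theta_k}$. Starting at $\theta_1=0$, gradient descent on $\mathcal L_{\mathrm{FCD}}$ is

$$\theta_{k+1}=\theta_k+\eta(1-Y_k)g_k,\qquad g_k=\sum_{t=1}^H[\phi(s_t,b_t)-\phi(s_t,a_t)].\tag{3}$$

We say that $w$ **represents** $u$ if, at each incomplete prefix $s$, the difference $\langle w,\phi(s,a)\rangle-u(sa)$ does not depend on $a$. Define

$$D=\max_\tau\sum_{t=1}^HD_{\mathrm{KL}}\big(\pi_T(\cdot\mid s_t)\,\|\,\pi_0(\cdot\mid s_t)\big),\qquad C_n=4H^2+\frac2\eta(D+1+\log n).$$

**Theorem 5.2 (Gradient FCD).** *Let $\eta>0$, let $w$ represent a function $u$, and let $M$ be the expected number of failures in $n$ rounds. Then*

$$\mathbb E\sum_{k\le n}(1-Y_k)\big(u(q_k)-\operatorname{def}_u(\tau_k)\big)\le\|w\|\sqrt{C_n\max\{M,1\}} .$$

*This has two consequences.*

*(i) If $u$ is a progress function with $u(q)\ge\delta>0$ on every prompt, then $M\le\max\{1,\|w\|^2C_n/\delta^2\}$.*

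*(ii) If $u=V$ and prompts are i.i.d., then $J_n\ge\text{pass@}m-m\|w\|\sqrt{C_n/n}$ for all $m$.*

The bound does not involve the feature dimension. It allows $\pi_0=\pi_T$, where OPD and OPDVR never move. It also allows an initial success probability that is exponentially small in $H$.

Here are two settings in which a representable progress function exists.

- **Tabular students.** Suppose the teacher and verifier depend on the prefix only through a deterministically updated state with $S$ values. One-hot state–token features represent $V$ with $\|w\|^2\le S|\mathcal V|$, for every such teacher.
- **RL-trained teachers of the same architecture.** Suppose the teacher is the exact KL-regularized optimum, so that its law on responses is proportional to $\nu\,e^{\beta Y}$ for a full-support policy $\nu$ and some $\beta>0$. Put $u(s)=\beta^{-1}\log\mathbb E_\nu[e^{\beta Y}\mid s]$. Then $\pi_T(a\mid s)=\nu(a\mid s)e^{\beta(u(sa)-u(s))}$, so $\mathsf Tu-u=\beta^{-1}D_{\mathrm{KL}}(\pi_T\|\nu)\ge0$. Also, $u=0$ on rejected responses and $u(q)>0$ on solvable prompts. If $\pi_T=\pi_{\theta_T}$ and $\nu=\pi_{\theta_\nu}$, then $(\theta_T-\theta_\nu)/\beta$ represents $u$. The learner need not know $\nu$ or $\beta$.

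### 5.2 Ablation: Removing or Inverting the Gate

Lin et al. (2026) observe empirically that their gate outperforms no gate, which outperforms the inverted gate. For FCD, this ordering can be proved.

**Proposition 5.3.** *Suppose $w$ represents $V$, prompts are i.i.d., and $\delta\le V(q)\le1-\delta$ on every prompt, with $\delta>0$. Put $\rho_n=\|w\|\sqrt{C_n/n}$, and replace the factor $1-Y_k$ in (3) by a gate $\omega_k$.*

| Gate $\omega_k$ | Guarantee | Limit of $J_n$ |
|---|---|---|
| $1-Y_k$ | $J_n\ge1-\rho_n/\delta$ | $1$ |
| $1$ | $\lvert J_n-\text{pass@}1\rvert\le\rho_n$ | the teacher's accuracy |
| $Y_k$ | $J_n\le\rho_n/\delta$ | $0$ |

### 5.3 Using Teacher Probabilities

Suppose step 3 returns the distributions $\pi_T(\cdot\mid s_t)$. The learner can then compute

$$\bar g_k=\sum_{t=1}^H\big[\mathbb E_{b\sim\pi_T(\cdot\mid s_t)}\phi(s_t,b)-\phi(s_t,a_t)\big].$$

*Cutting-plane FCD* maintains a convex set $\mathcal K\subset\mathbb R^d$, initially the unit ball. The student decodes greedily with scores $\langle\theta,\phi(s,a)\rangle$, where $\theta$ is the centroid of $\mathcal K$. After a failure, $\mathcal K$ is intersected with $\{v:\langle v,\bar g_k\rangle\ge0\}$.

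**Theorem 5.4.** *Suppose $\|\phi\|\le1$, and $w\in\mathbb R^d$ represents a progress function with $u(q)\ge\delta>0$ on every prompt. Then cutting-plane FCD fails at most $2.2\,d\log(1+2H\|w\|/\delta)$ times in total.*

Under this exact representation assumption, even an exponentially small $\delta$ can give polynomially many failures. In comparison, rejection sampling needs $1/V(q)$ teacher rollouts on average to find one correct response. The theorem counts failures and does not bound the cost of computing centroids.

### 5.4 Lower Bounds

**Theorem 5.5.**

*(i) **The pass@$m$ rate.** Let $m\ge4$, $K\ge1$ and $n\ge Km/4$ be integers, and let $H\ge1$. There are a teacher, a prompt distribution and a class of size $|\mathcal F|=m^K$ with the following property. For every learner, even one that knows the teacher, some verifier with $V\in\mathcal F$ makes the expected accuracy of its output after $n$ rounds at most*

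$$\text{pass@}m-\frac{m\log|\mathcal F|}{32\,n\log m}.$$

*(ii) **The dimension-free rate.** Let $H\ge2$, $B\ge\sqrt2$, $\delta\in(0,1)$ and $K=\lfloor(B^2-1)(H-1)^2/\delta^2\rfloor$. There are features of norm at most one such that every learner in the protocol of Section 3.2 fails at least $K/2$ times in expectation on some instance. In that instance, a vector of norm at most $B$ represents a progress function with $u(q)=V(q)=\delta$ on every prompt.*

*(iii) **Both signals are needed.** For $H\ge2$, there is a family of single-prompt instances with $V(q)=1/2$ on which multiplicative FCD fails at most $67H^2$ times in expectation. Gradient FCD with $\eta=1$ fails $O(H^3+H\log n)$ times in expectation. On a uniformly random instance of the family, any learner without the verifier has accuracy at most $1/2$. Any learner without the teacher has accuracy at most $(n+1)2^{-H}$ after $n$ rounds.*

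Part (i) matches Theorem 5.1(i) up to a factor $O(H\log m)$. Part (ii) matches Theorem 5.2(i) up to a constant when $\eta$ is large enough that $C_n=O(H^2)$.

## 6 Conclusion

We showed that the teacher's next-token samples along a rejected response carry a positive margin equal to the teacher's success probability. When the teacher's value is representable, FCD uses this margin to turn the teacher's pass@$m$ into the student's pass@1, without teacher rollouts and with a near-optimal dependence on $m$ and the class size.

The analysis is limited to fixed features or function classes, deterministic generation dynamics and a deterministic verifier. The pass@$m$ guarantees concern a random iterate, and the factor $H\log m$ between the upper and lower bounds remains open. We report no experiments and make no claim about Transformers whose features change during training.

## Appendix A Proofs

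Write $\mathbb E_k$ for expectation conditional on all earlier rounds and on $q_k,\tau_k,Y_k$. Under this conditioning, the teacher tokens of round $k$ are independent, with laws $\pi_T(\cdot\mid s_t)$.

### A.1 Proof of Theorem 5.1

**The total weight never increases.** We have $|G_k(f)|\le H$, so both step sizes keep all weights positive. Put $F_k=\sum_f\mu_k(f)f$. Greedy decoding gives

$$\sum_f\mu_k(f)G_k(f)=\sum_tc_t\,[F_k(s_tb_t)-F_k(s_ta_t)]\le0 .$$

Hence the sum of the weights is nonincreasing, and

$$\mu_{n+1}(f)\le|\mathcal F|\qquad\text{for all } f \text{ and } n.\tag{4}$$

**The mean controls the variance.** Fix a rejected round $k$ and a $[0,1]$-valued function $u$. Use the notation of Lemma 4.2, and set

$$G=G_k(u),\qquad e_k=\operatorname{def}_u(\tau_k),\qquad P=\sum_{t=1}^H(c_t-c_{t-1})u_t+\sum_{t=1}^Hc_t[\Delta_t]_+ .$$

By (2) and $0\le c_t\le1$,

$$P-e_k\le\mathbb E_kG\le P.\tag{5}$$

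We have $c_1\ge1/2$, and every increment $c_t-c_{t-1}$ is at least $1/(2H)$. Since $u\ge0$, it follows that

$$P\ge\tfrac12u(q_k),\qquad\sum_{t=1}^H\big(u_t+c_t[\Delta_t]_+\big)\le2HP.\tag{6}$$

Independence of the teacher tokens and $u^2\le u$ now give

$$\operatorname{Var}_k(G)\le\sum_tc_t^2\,\mathsf Tu(s_t)\le\sum_t\big(u_t+c_t[\Delta_t]_+\big)\le2HP.\tag{7}$$

Also, $(\mathbb E_kG)^2\le H|\mathbb E_kG|\le H(P+e_k)$ by (5). Therefore

$$\mathbb E_kG^2\le3HP+He_k.\tag{8}$$

**(i) A member of the class.** For $x\ge-1/2$, we have $(1+x)^{-1}\le1-x+2x^2$. With $\eta=1/(12H)$, equations (5), (8) and (6) yield

$$
\begin{aligned}
\mathbb E_k\frac1{1+\eta G}
&\le1-\eta(P-e_k)+2\eta^2(3HP+He_k)\\
&=1-\frac\eta2P+\frac{7\eta}6e_k\\
&\le\exp\Big(-\frac\eta4\big(u(q_k)-5e_k\big)\Big).
\end{aligned}
$$

Let $S_n$ be the sum in the theorem, and define

$$Z_n=\frac{\exp(\eta S_n/4)}{\mu_{n+1}(u)},\qquad Z_0=1 .$$

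An accepted round leaves $Z_n$ unchanged. Together with the preceding bound, this shows that $Z_n$ is a nonnegative supermartingale. By (4),

$$\exp(\eta S_n/4)\le|\mathcal F|\,Z_n .$$

Ville's maximal inequality gives $\Pr(\sup_nZ_n\ge1/\alpha)\le\alpha$. Since $4/\eta=48H$, the high-probability bound follows. Jensen's inequality and $\mathbb EZ_n\le1$ give $\mathbb ES_n\le48H\log|\mathcal F|$. Taking $u=V$, whose defect is zero, and applying (1) gives the pass@$m$ bound.

**(ii) A member of the convex hull.** Write $u=\sum_f\lambda(f)f$ for a probability vector $\lambda$. Take logarithms in (4), use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and average over $\lambda$. Since $G_k$ is linear,

$$\sum_{k\le n}(1-Y_k)\Big[G_k(u)-\eta\sum_f\lambda(f)G_k(f)^2\Big]\le\frac{\log|\mathcal F|}\eta.\tag{9}$$

Consider a rejected round. As $u$ is a nonnegative progress function, $e_k=0$ and $u_{H+1}=0$. Thus $\mathbb E_kG_k(u)=P$.

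Cauchy–Schwarz and the bound $(x-y)^2\le x+y$ on $[0,1]^2$ give

$$G_k(f)^2\le H\sum_tc_t^2\,[f(s_tb_t)+f(s_{t+1})].$$

Average over $\lambda$ and the teacher tokens. By (6) and (7),

$$\mathbb E_k\sum_f\lambda(f)G_k(f)^2\le H\Big(\sum_tc_t^2\,\mathsf Tu(s_t)+\sum_tu_{t+1}\Big)\le4H^2P .$$

For $\eta=1/(8H^2)$, the bracket in (9) therefore has conditional mean at least $P/2\ge u(q_k)/4$. Taking expectations in (9) completes the proof. $\square$

### A.2 Proof of Theorem 5.2 and Proposition 5.3

Consider the update $\theta_{k+1}=\theta_k+\eta\omega_kg_k$, where $\omega_k$ is any of the three gates. Put $W=\mathbb E\sum_{k\le n}\omega_k$, and note that $\mathbb E_kg_k=\bar g_k$.

**The norm grows slowly.** Define

$$\ell_k(s,a)=\log\frac{\pi_{\theta_k}(a\mid s)}{\pi_0(a\mid s)},\qquad L_k=\prod_{t=1}^H\frac{\pi_0(a_t\mid s_t)}{\pi_{\theta_k}(a_t\mid s_t)} .$$

The response is sampled from $\pi_{\theta_k}$, which has full support, so $\mathbb EL_k=1$. At every prefix,

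$$\mathbb E_{b\sim\pi_T}\ell_k(s,b)=D_{\mathrm{KL}}(\pi_T\|\pi_0)-D_{\mathrm{KL}}(\pi_T\|\pi_{\theta_k})\le D_{\mathrm{KL}}(\pi_T\|\pi_0).$$

Moreover, $\ell_k(s,a)$ and $\langle\theta_k,\phi(s,a)\rangle$ differ by a function of $s$ alone. Hence

$$\langle\theta_k,\bar g_k\rangle=\sum_t\big[\mathbb E_{b\sim\pi_T}\ell_k(s_t,b)-\ell_k(s_t,a_t)\big]\le D+\log L_k\le D+\log n+\frac{L_k}n .$$

Multiplying by $\omega_k\in\{0,1\}$ and taking expectations gives

$$\mathbb E\big[\omega_k\langle\theta_k,g_k\rangle\big]\le(D+\log n)\,\mathbb E\omega_k+\frac1n .$$

Expand $\|\theta_{k+1}\|^2$, use $\|g_k\|\le2H$, and sum over $k$:

$$\mathbb E\|\theta_{n+1}\|^2\le2\eta\big((D+\log n)W+1\big)+4\eta^2H^2W\le\eta^2C_n\max\{W,1\}.$$

**The margin accumulates.** Since $\theta_{n+1}=\eta\sum_{k\le n}\omega_kg_k$, Cauchy–Schwarz yields

$$\Big|\,\mathbb E\sum_{k\le n}\omega_k\langle w,\bar g_k\rangle\Big|=\frac{|\mathbb E\langle w,\theta_{n+1}\rangle|}\eta\le\|w\|\sqrt{C_n\max\{W,1\}}.\tag{10}$$

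If $w$ represents $u$, the terms that depend only on the prefix cancel, leaving

$$\langle w,\bar g_k\rangle=\sum_t[\mathsf Tu(s_t)-u(s_{t+1})].\tag{11}$$

For $\omega_k=1-Y_k$, we have $W=M$. Equations (10) and (11) and Lemma 4.2 prove the main inequality of Theorem 5.2. Under the assumptions of (i), it gives $\delta M\le\|w\|\sqrt{C_n\max\{M,1\}}$, which implies the stated bound. Part (ii) follows from $M\le n$ and (1).

**The three gates.** For $u=V$, the right side of (11) equals $V(q_k)-Y_k$. Since $W\le n$, equation (10) gives

$$\Big|\frac1n\,\mathbb E\sum_{k\le n}\omega_k\big(V(q_k)-Y_k\big)\Big|\le\rho_n .$$

For the gates $1-Y_k$, $1$ and $Y_k$, the summand is respectively

$$(1-Y_k)V(q_k),\qquad V(q_k)-Y_k,\qquad -Y_k\big(1-V(q_k)\big).$$

Using $\delta\le V(q_k)\le1-\delta$ and $\rho_n\to0$ proves Proposition 5.3. $\square$

### A.3 Proof of Theorem 5.4

We use Grünbaum's theorem (1960): a closed halfspace that contains the centroid of a convex body in $\mathbb R^d$ contains at least a fraction $1/e$ of its volume.

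On a failure, (11) and Lemma 4.2 give $\langle w,\bar g_k\rangle\ge\delta$. In particular, $\bar g_k\ne0$. Put $r=\delta/(2H)$. Since $\|\bar g_k\|\le2H$, the ball of radius $r$ about $w$ satisfies every cut.

The cuts are invariant under positive scaling. Scaling this ball by $1/(\|w\|+r)$ places it inside the unit ball. Thus $\mathcal K$ always contains a ball of radius $r/(\|w\|+r)$.

Greedy decoding gives $\langle\theta,\bar g_k\rangle\le0$. By Grünbaum's theorem, each failure multiplies the volume of $\mathcal K$ by at most $1-1/e$. After $N$ failures,

$$\Big(\frac r{\|w\|+r}\Big)^d\le(1-1/e)^N .$$

The result follows from $1/\log\frac e{e-1}<2.2$. $\square$

### A.4 Proof of Theorem 5.5

In each part we draw the instance at random. A lower bound on average then implies the same bound for some instance.

**(i) The pass@$m$ rate.** Take $m$ tokens and the uniform teacher. There are $K$ hard prompts, each of probability $p=m/(4n)$. The remaining probability goes to an easy prompt on which every response is accepted.

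On hard prompt $i$, a response is accepted exactly when its first token equals a secret $\sigma_i$. The secrets are independent and uniform. Let $\mathcal F$ consist of the $m^K$ resulting value functions. On each hard prompt, the teacher's pass@$m$ is at least $1-1/e$.

Fix the learner's randomness, including that of its final policy, together with the prompt sequence and all secrets except $\sigma_i$. Let $N_i$ count the occurrences of prompt $i$. Consider the run in which every response to that prompt is rejected. It uses at most $N_i+1$ first tokens on prompt $i$, counting its answer at test time.

If $\sigma_i$ is none of these tokens, the real run coincides with this run and its test answer is wrong. The expected accuracy on prompt $i$ is therefore at most

$$\frac{\mathbb EN_i+1}m=\frac14+\frac1m\le\frac12 .$$

The gap to pass@$m$ is at least $Kp(1/2-1/e)\ge Km/(32n)$. Finally, $K=\log|\mathcal F|/\log m$.

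**(ii) The dimension-free rate.** Put $L=H-1$ and $\mathcal V=\{\pm1\}$. Present prompts $1,\dots,K$ once each, with independent uniform signs $\sigma_i$. A response to prompt $i$ is accepted exactly when more than half of its first $L$ tokens equal $\sigma_i$ and its last token is $+1$.

No response is accepted under both signs, and $\sigma_i$ is independent of everything seen before the response is written. Every learner thus fails at least $K/2$ times in expectation.

At the first $L$ positions, the teacher emits $\sigma_i$. At the last position, it emits $+1$ with probability $\delta$ if the majority condition holds, and with probability one otherwise. Hence $V(q)=\delta$.

Let $\mathbf e_0,\dots,\mathbf e_K$ be orthonormal. On prompt $i$, use $\phi(s,a)=a\,\mathbf e_i$ at the first $L$ positions and $\phi(s,a)=\mathbf 1\{a=+1\}\,\mathbf e_0$ at the last. These features do not depend on the signs.

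For a prefix with at most $L$ tokens, of which $j$ differ from $\sigma_i$, set $u(s)=\delta(1-2j/L)$. At the last position, set

$$u(sa)=u(s)+\mathbf 1\{a=+1\}-\pi_T(+1\mid s).$$

Then $u(q)=\delta$ and $\mathsf Tu=u$. A rejected response falls into one of two cases.

- If the majority condition fails, then $u(s_{H+1})\le u(s_H)\le0$.
- If it holds and the last token is $-1$, then $u(s_{H+1})=u(s_H)-\delta\le0$.

So $u$ is a progress function. It is represented by $w=\mathbf e_0+(\delta/L)\sum_i\sigma_i\mathbf e_i$, and $\|w\|^2=1+K\delta^2/L^2\le B^2$.

**(iii) Both signals are needed.** The only accepted response is a uniform secret $\sigma\in\{\pm1\}^H$. The teacher emits $\sigma_t$ at each position $t<H$ and a uniform token at position $H$. Thus $V(q)=1/2$.

The teacher does not depend on $\sigma_H$, so a learner without the verifier has accuracy at most $1/2$. Without the teacher, the all-rejected-run argument from (i) bounds the accuracy by $(n+1)2^{-H}$.

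For multiplicative FCD, let $\mathcal F$ consist of the $2^H$ possible value functions. Theorem 5.1(i) bounds the expected number of failures by $96H^2\log2\le67H^2$.

For gradient FCD, take $\pi_0$ uniform and $\phi(s_t,a)=a\,\mathbf e_t$. Define $u(q)=1/2$ and

$$u(s_ta)=u(s_t)+\frac{\sigma_ta-\mathbf 1\{t<H\}}2 .$$

Then $\mathsf Tu=u$. On a complete response, $u$ equals one minus the number of wrong tokens, so $u$ is a progress function. It is represented by $w=\sigma/2$, and $D\le H\log2$. With $\eta=1$, Theorem 5.2(i) gives at most $HC_n=O(H^3+H\log n)$ expected failures. $\square$
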